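# The energy-constrained classical capacity can vary faster than the Holevo capacity in the Bures distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much the capacities of a quantum channel with input energy bound $E$ can change when the channel moves by $\varepsilon$ in the energy-constrained Bures distance. Erasure channels give a change of about $\varepsilon F(E)$, where $F(E)$ is the maximal input entropy. We consider input Hamiltonians whose $j$-th eigenvalue is asymptotically proportional to $\log^{1/\alpha}j$, for small fixed $\varepsilon$ and large $E$.

For every $\alpha<1/2$ we show that $\varepsilon F(E)$ is the exact main term for the Holevo capacity.

This can fail for the regularized classical capacity. There is an absolute (very small) constant $\delta>0$ such that for $1/2-\delta\le\alpha\le 1/2$ the change can reach $(1+\delta)\varepsilon F(E)$.

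The main tool is a monogamy inequality for random Weyl channels. It determines the classical capacity of a family of channels precisely enough to estimate its gradient. The corresponding problems for a finite input dimension and for a fixed number of oscillator modes remain open.

*Keywords:* classical capacity, Holevo capacity, energy-constrained Bures distance, continuity bound, Weyl channel, monogamy of entanglement

## 1. Introduction

A continuity bound controls the error in a capacity caused by imperfect knowledge of the channel. Leung and Smith [2] proved such bounds in terms of the output dimension; see [3] for a refinement. Shirokov [1] showed that the size of the input is enough, using the Bures distance between channels and its energy-constrained version $\beta_E$.

For channels at distance $\varepsilon$, the main term of his bound for the classical capacity $C$ is $2\varepsilon\log d_A$ if the input has dimension $d_A$. It is $2\varepsilon F(E)$ if the input is a multi-mode oscillator, where $F(E)$ is the maximal entropy at mean energy $E$. Erasure channels attain half of these values, and as far as we know no better lower bound has been published. The paper [1] also gives a bound for every Hamiltonian with $F(E)=o(\sqrt E)$. Later related estimates can be found in [4, 5].

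It is natural to ask whether these bounds can be improved all the way to the erasure value, at least for Hamiltonians with a regular spectrum. We study Hamiltonians whose eigenvalues $0=e_1\le e_2\le\dots$ satisfy
$$\log j\sim c\,e_j^{\alpha}\quad(j\to\infty),\qquad c>0,\quad 0<\alpha\le 1/2. \tag{1}$$
For $\alpha<1/2$ they belong to the class treated in [1], where Theorem 2 gives a bound of order $\varepsilon^{1-2\alpha}F(E)$. The case $\alpha=1/2$ includes a string, that is, oscillators with frequencies $1,2,3,\dots$

Put
$$\omega(E,\varepsilon)=\sup\{|C(\Phi,E)-C(\Psi,E)|:\ \beta_E(\Phi,\Psi)\le\varepsilon\},$$
and define $\omega_\chi$ in the same way for the Holevo capacity $C_\chi$. We prove two results.

- There is an absolute constant $\delta>0$ such that $\omega(E,\varepsilon)\ge(1+\delta)\varepsilon F(E)$ whenever $1/2-\delta\le\alpha\le1/2$, $\varepsilon\le\delta$ and $E$ is large (Theorem 1).
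- For every $\alpha<1/2$, the ratio $\omega_\chi(E,\varepsilon)/\varepsilon F(E)$ tends to $1$ when first $E\to\infty$ and then $\varepsilon\to0$ (Theorem 2).

So for $\alpha$ slightly below $1/2$ regularization increases the optimal constant, and no pair of channels with $C=C_\chi$ can reveal this.

Counterexamples to additivity such as [6, 7, 8] bound $C_\chi$ from above and $C$ from below. Here we also need an accurate *upper* bound on $C$ for a channel whose best codes are entangled.

The idea is as follows. A high-energy input undergoes one of three announced operations: the identity, a noise that alone transmits almost no information, or, rarely, erasure. Suppose this input is entangled with many low-energy inputs. As in dense coding, the three operations are then worth about $2$, $1$ and $0$ times the logarithm of its dimension, instead of $1$, $0$ and $0$. The larger spread makes the rate more sensitive to their probabilities.

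Erasures penalize entanglement, so the sender needs a compensating gain. We provide it by letting a weak noise on the low-energy inputs partly coincide with the noise on the high-energy input. For $\alpha$ near $1/2$ the low-energy inputs use only a small part of the energy.

Several ingredients have earlier sources. Maximally entangled inputs to matched channels are used in [6, 9]. Announced random bases combined with controlled gates occur in the rocket channel [10]. Fang's example [8] is an announced mixture of Clifford partial traces, and so is of the same type as ours. Our weak noise borrows from randomness extraction: it uses mutually unbiased bases as in [11] and sampled blocks as in [12].

Section 2 fixes the notation, and Section 3 contains the monogamy inequality. In Section 4 we construct the two kinds of noise. In Section 5 we estimate the Holevo capacity of all their tensor products. Theorems 1 and 2 are proved in Sections 6 and 7.

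## 2. Preliminaries

### 2.1. Basic notation

Logarithms are natural. We write $H(\rho)$ for the entropy, $H(\rho\|\sigma)$ for the relative entropy and $\chi$ for the Holevo quantity of an ensemble. A vector $\psi$ and the operator $|\psi\rangle\langle\psi|$ are denoted by the same letter, and $\psi_X$ is the marginal on a system $X$. Standard facts about these quantities can be found in [13].

Let $H_A$ be the input Hamiltonian. The Holevo capacity $C_\chi(\Phi,E)$ is the supremum of the output Holevo quantity over ensembles of mean energy at most $E$. The classical capacity is
$$C(\Phi,E)=\lim_{m\to\infty} m^{-1}C_\chi(\Phi^{\otimes m},mE).$$
For a finite-dimensional channel without constraint we write $C_\chi(\Phi)$. By [1, Proposition 1],
$$\beta_E(\Phi,\Psi)^2=\min\ \sup_{\operatorname{Tr}H_A\rho\le E}\operatorname{Tr}(J_\Phi-J_\Psi)\rho(J_\Phi-J_\Psi)^*, \tag{2}$$
where the minimum is over Stinespring isometries $J_\Phi,J_\Psi$ with a common environment.

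Condition (1) implies
$$F(E)\sim cE^\alpha\qquad(E\to\infty). \tag{3}$$
For the lower bound, take the uniform mixture of the eigenvectors with $e_j\le E$. For the upper bound, let $p_j$ be the diagonal entries of a state in the eigenbasis. For any $\eta>0$ its entropy is at most $(1+\eta)\sum p_j\log j+\log\sum j^{-1-\eta}$. It remains to apply (1) and Jensen's inequality.

### 2.2. Weyl channels

Let $q$ be a power of $2$. A *qudit* is a system whose basis is labelled by the field $\mathbb F_q$. A set $N$ of qudits has Hilbert space dimension $\dim N$ and phase space $Z_N=\mathbb F_q^N\oplus\mathbb F_q^N$, with the alternating form $[(x,p),(x',p')]=x\cdot p'+p\cdot x'$. The Weyl operators
$$W_{(x,p)}|y\rangle=(-1)^{\operatorname{tr}(p\cdot y)}|y+x\rangle,$$
where $\operatorname{tr}:\mathbb F_q\to\mathbb F_2$ is the field trace, are real and form an orthogonal operator basis. They satisfy $W_z^*=\pm W_z$ and $W_zW_{z'}=(-1)^{\operatorname{tr}[z,z']}W_{z'}W_z=\pm W_{z+z'}$.

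For an $\mathbb F_q$-subspace $G\subseteq Z_N$ with $|G|$ elements put
$$d_G=\sqrt{|G|\,|G\cap G^\perp|}.$$
The subspace $G$ lies in a nondegenerate subspace with $d_G^2$ elements. Hence all $W_z$, $z\in G$, act on one tensor factor $N_G$ of the Hilbert space of $N$, of dimension $d_G$.

For a subspace $V$ let $\Lambda_V(\rho)=|V|^{-1}\sum_{z\in V}W_z\rho W_z^*$. Then $\Lambda_V\Lambda_{V'}=\Lambda_{V+V'}$. Given a pure state $\psi$, put
$$S(V)=H(\Lambda_V(\psi)),\qquad \Delta(V|V')=\log|V|-S(V+V')+S(V').$$
We use four properties.

**(a)** $\Delta(V|V')$ does not decrease when $V'$ is enlarged. Indeed, $S(V+V')-S(V')$ is the Holevo quantity of the uniform ensemble $\{\Lambda_{V'}(W_z\psi W_z^*)\}_{z\in V}$.

**(b)** If $V_1\cap V_2=0$, then $\Delta(V_1+V_2|V')=\Delta(V_1|V')+\Delta(V_2|V_1+V')$.

**(c)** $S(Z_Q)=\log\dim Q+H(\psi_Q)$ for any set $Q$ of qudits.

**(d)** Let $V_j^0\subseteq V_j^1$. Independently for each $j$, let $V_j=V_j^1$ with probability $x$ and $V_j=V_j^0$ otherwise. Then $\mathbb E\,S(V'+\sum_j V_j)$ is concave in $x$. To see this, give each $j$ its own probability $x_j$. The expectation is affine in each $x_j$, and its mixed second derivatives are nonpositive by (a).

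A random subspace $V$ defines a *Weyl channel*, which samples $V$, applies $\Lambda_V$ and announces $V$ to the receiver. Taking the Weyl orbit of an optimal input shows that its Holevo capacity equals
$$\log\dim N-\min_\psi\mathbb E\,S(V). \tag{4}$$

## 3. Basic lemma

For a random subspace $V\subseteq Z_N$ let
$$\Gamma(V)=\min\sum_G\sqrt{\pi_Gd_G},$$
where the minimum is over weights $\pi_G\ge0$ on subspaces such that $\mathbb P(z\in V)\le\sum_{G\ni z}\pi_G$ for all $z$. Product weights show that $\Gamma$ is submultiplicative for sums of independent subspaces on disjoint sets of qudits.

We call the $q+1$ one-dimensional subspaces of the phase space of one qudit *directions*. A uniformly random direction has $\Gamma\le2$: give weight $1$ to the zero subspace and weight $1/(q+1)$ to the whole plane.

We first prove an operator inequality. It is an elementary form of the interpolation behind Pisier's operator Hilbert space [14]. Partial transposition was used to control many channel uses in [15].

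**Lemma 1.** *Let $K,N,Q_1,\dots,Q_L$ be distinct finite-dimensional systems. For each $r$, let $N_r$ be a tensor factor of $N$ (these factors need not commute), and let $\{\Pi_{r\mu}\}_\mu$ be a projective measurement on $K$. Let $X_r=\sum_\mu\Pi_{r\mu}\otimes X_{r\mu}$, where $X_{r\mu}$ is a Hermitian operator on $N_rQ_r$ with $\operatorname{Tr}_{N_r}X_{r\mu}^2\le a_rI$. Then for every projector $P$ on $KN$*
$$\|PX_1\cdots X_LP\|^2\le\operatorname{rank}P\ \prod_{r=1}^L2a_r .$$

*Proof.* Put $X_r(\zeta)=\operatorname{sgn}(X_r)|X_r|^{2\zeta}$ and $Y(\zeta)=PX_1(\zeta)\cdots X_L(\zeta)P$. This function is analytic and bounded in the strip $0\le\operatorname{Re}\zeta\le1$, and $\|Y(\zeta)\|\le1$ for $\operatorname{Re}\zeta=0$.

Let $\operatorname{Re}\zeta=1$. The maps $y\mapsto I\operatorname{Tr}y\pm y^{\top}$ are completely positive. So every $A\ge0$ on $N_rQ_r$ satisfies $\pm A^{\top_{N_r}}\le I\otimes\operatorname{Tr}_{N_r}A$. If $-X_{r\mu}^2\le A\le X_{r\mu}^2$, we apply this to $(X_{r\mu}^2\pm A)/2$ and get
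$$\|A^{\top_{Q_r}}\|=\|A^{\top_{N_r}}\|\le a_r .$$
This applies to the real and imaginary parts of each block of $X_r(\zeta)$. Hence $\|X_r(\zeta)^{\top_{Q_r}}\|\le2a_r$.

Each $Q_r$ occurs in only one factor of $Y(\zeta)$. Transposition of $Q=Q_1\dots Q_L$ can therefore be performed factor by factor, and $\|Y(\zeta)^{\top_Q}\|\le\prod_r2a_r$. Transposition on the range of $P$ has completely bounded norm $\operatorname{rank}P$, so $\|Y(\zeta)\|\le\operatorname{rank}P\prod_r2a_r$. The three lines theorem at $\zeta=1/2$ gives the claim. $\square$

The next lemma is our main tool. It has the same form as the monogamy of squashed entanglement [16].

**Lemma 2.** *Let $\psi$ be a pure state of a set of qudits containing disjoint subsets $K,N,Q_1,\dots,Q_L$. Let $T_1,\dots,T_L$ be isotropic subspaces of $Z_K$, and let $V$ be a random subspace of $Z_N$. Then*
$$\sum_{r=1}^L\mathbb E\,\Delta(V|Z_{Q_r}+T_r)\le H(\psi_{KN})+2L\log\Gamma(V).$$

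*Proof.* Denote the $r$-th term by $\Delta_r$. In the first three steps we fix $r$ and omit it.

*Step 1: a formula for $\Delta$.* Suppose first that $T=0$, and let $\bar Q$ be the complement of $Q$. Put
$$Y_V=\dim N\cdot\Lambda_{V^\perp}(\psi_{NQ})=\sum_{z\in V}W_z\otimes\operatorname{Tr}_N(W_z^*\psi_{NQ}).$$
The Schmidt decomposition of $\psi$ shows that the $z$-th summand acts on the vector $\psi$ in the same way as $W_z\psi_{\bar Q}W_z^*$. Thus the commuting positive operators $Y_V$ and $|V|\Lambda_V(\psi_{\bar Q})$ agree on $\psi$, and so do their logarithms. Hence
$$\Delta(V|Z_Q)=\log|V|-H(\Lambda_V(\psi_{\bar Q}))+H(\psi_Q)=H(\psi_Q)+\operatorname{Tr}\psi_{NQ}\log Y_V .$$

For a general $T$, the map $\Lambda_T$ is the pinching by the joint eigenprojectors $\Pi_\mu$ of the operators $W_z$, $z\in T$. So $\Delta(V|Z_Q+T)$ is the average of $\Delta(V|Z_Q)$ over the pure states produced by this measurement. Let $M$ be a classical register holding $\mu$, and let $\rho$ be the resulting state of $NQM$. With $Y_V=\dim N\cdot\Lambda_{V^\perp}(\rho)$ we obtain
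$$\Delta=H(\rho_{QM})-h,\qquad h=-\mathbb E\operatorname{Tr}\rho\log Y_V .$$

*Step 2: a test.* Fix $\eta>0$. Take $m$ copies of all systems, keeping their names, and let $\mathbf V$ be the sum of $m$ independent copies $V_1,\dots,V_m$ of $V$. Let $P_{\mathbf V}$ be the spectral projector of $\bigotimes_jY_{V_j}$ for the interval $[e^{-m(h+\eta)},\infty)$. By the law of large numbers, $\mathbb E\operatorname{Tr}\rho^{\otimes m}P_{\mathbf V}\to1$.

The operator $A=(\dim N)^{-1}\,\mathbb E\operatorname{Tr}_NP_{\mathbf V}$ on $QM$ has trace at most $e^{m(h+\eta)}$. Let $P'$ be its spectral projector for $[0,a]$, where $a=e^{-m(\Delta-2\eta)}$. The rank of $I-P'$ is at most $e^{m(H(\rho_{QM})-\eta)}$. So $\operatorname{Tr}\rho^{\otimes m}P'\to1$ by the strong converse for data compression.

Write $P'P_{\mathbf V}P'=\sum_zW_z\otimes x_z$, where the random operator $x_z$ vanishes unless $z\in\mathbf V$. The operator $X=\mathbb E\,P'P_{\mathbf V}P'$ satisfies
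$$0\le X\le I,\qquad \operatorname{Tr}\rho^{\otimes m}X\to1. \tag{5}$$
Since $(P'P_{\mathbf V}P')^2\le P'P_{\mathbf V}P'$, we also have
$$\mathbb E\sum_zx_z^*x_z\le P'AP'\le aI. \tag{6}$$

*Step 3: splitting the test.* Choose admissible weights for $\mathbf V$ with $\sum_G\sqrt{\pi_Gd_G}\le\Gamma(V)^m$. Put $\pi(z)=\sum_{G\ni z}\pi_G$ and $\bar x_z=\mathbb Ex_z$. The Cauchy–Schwarz inequality gives $\bar x_z^*\bar x_z\le\pi(z)\,\mathbb Ex_z^*x_z$.

We have $X=\sum_GX_G$, where $G$ runs over the subspaces of positive weight and
$$X_G=\sum_{z\in G}\frac{\pi_G}{\pi(z)}\,W_z\otimes\bar x_z .$$
Each summand is Hermitian, because $X$ is Hermitian and $W_z^*=\pm W_z$. The operator $X_G$ acts on $N_GQM$, and (6) gives
$$\operatorname{Tr}_{N_G}X_G^2=d_G\sum_{z\in G}\frac{\pi_G^2}{\pi(z)^2}\,\bar x_z^*\bar x_z\le\pi_Gd_G\,aI. \tag{7}$$

All these operators are block diagonal with respect to $M$. Replacing each $|\mu\rangle\langle\mu|$ by $\Pi_\mu$ turns them into operators on $KNQ$ of the form required in Lemma 1. Then (5) implies $\|X\psi^{\otimes m}-\psi^{\otimes m}\|\to0$.

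*Step 4: combining the tests.* Let $X_1,\dots,X_L$ be the tests for $r=1,\dots,L$. Let $P$ be a typical projector of $\psi_{KN}^{\otimes m}$ of rank at most $e^{m(H(\psi_{KN})+\eta)}$. All these operators are contractions that asymptotically fix $\psi^{\otimes m}$. Hence $\|PX_1\cdots X_LP\|\to1$.

Now expand each $X_r$ as in Step 3 and apply Lemma 1 and (7) to every term. This gives
$$\|PX_1\cdots X_LP\|^2\le e^{m(H(\psi_{KN})+\eta)}\prod_{r=1}^L2\,e^{-m(\Delta_r-2\eta)}\,\Gamma(V)^{2m}.$$
The lemma follows by letting $m\to\infty$ and then $\eta\to0$. $\square$

## 4. Two random subspaces

Put $b=10008$ and fix a projective plane of the prime order $b-1$. It has $\nu=b^2-b+1$ points and $\nu$ lines. Each line has $b$ points, each point lies on $b$ lines, and two lines have only one common point.

Let $\mathcal I$ be the set of pairs $i=(l,s)$, where $l$ is a line of the plane and $s$ is a direction in $\mathbb F_q^2$. Put
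$$n=|\mathcal I|=\nu(q+1),\qquad t=\frac1{nb}.$$

A *cell* consists of one qudit $K_x$ for each point $x$ and a register $P_i$ of $b/2$ qudits for each $i\in\mathcal I$. Its dimension $d$ satisfies
$$2t\log d=(1+2t\nu)\log q,\qquad t\nu=O(1/q). \tag{8}$$

For $i=(l,s)$ let $T_i=\bigoplus_{x\in l}s_x$, where $s_x$ is the direction $s$ in the phase space of $K_x$. This subspace is isotropic and has dimension $b$. Choose linear isomorphisms $g_i:T_i\to Z_{P_i}$ and put
$$U_i=\{y+g_iy:\ y\in T_i\}.$$
The subspaces $U_i$ are linearly independent. We define two random subspaces of the phase space of a cell.

- The subspace $U$ equals each $U_i$ with probability $t$, and equals $0$ with the remaining probability $1-1/b$. Thus $\mathbb E\log|U|=\log q$.
- To sample $V$, choose independently in each $U_i$ a uniformly random subspace of dimension $b/2-3$, and let $V_0$ be their sum. Then $V$ is a uniformly random subspace with $d$ elements that contains $V_0$.

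The subspace $V$ always contains almost half of the dimensions of $U$. Nevertheless, in Lemma 2 it behaves like a completely random subspace of its size.

**Lemma 3.** *For all large $q$, the maps $g_i$ can be chosen so that $\Gamma(V)\le3$.*

*Proof.* For $J\subseteq\mathcal I$ let $U_J=\bigoplus_{i\in J}U_i$. A vector of $U_J$ with all components nonzero lies in $V_0$ with probability at most $q^{-(b/2+3)|J|}$. Given $V_0$, a vector outside $V_0$ lies in $V$ with probability at most $1/d$. So we may give weight $q^{-(b/2+3)|J|}$ to $U_J$ and weight $1/d$ to the whole phase space. This yields
$$\Gamma(V)\le1+\sum_Jq^{-3|J|/2}\,|U_J\cap U_J^\perp|^{1/4}. \tag{9}$$

Choose the $g_i$ independently and uniformly at random. Fix $y_i\in T_i$ for $i\in J$. If $\sum_{i\in J}(y_i+g_iy_i)\in U_J^\perp$, then for each $i\in J$
$$[g_iy_i,g_iy]=\Big[\sum_{j\in J}y_j,\ y\Big]\qquad\text{for all }y\in T_i .$$
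The right-hand side does not depend on the random maps. If $y_i\ne0$, the left-hand side is a nonzero functional of $y$ that vanishes at $y_i$. It is uniformly distributed over the $q^{b-1}-1$ such functionals, since the stabilizer of $y_i$ in $GL(T_i)$ permutes them transitively. Therefore
$$\mathbb E\,|U_J\cap U_J^\perp|\le\Big(1+\frac{q^b-1}{q^{b-1}-1}\Big)^{|J|}\le(q+2)^{|J|}.$$

By Jensen's inequality, the mean of the right-hand side of (9) is at most $1+(1+q^{-3/2}(q+2)^{1/4})^n$. This tends to $2$ as $q\to\infty$, because $n=O(q)$. $\square$

From now on the maps $g_i$ are fixed as in Lemma 3.

## 5. The Holevo capacity of tensor products

Let $\Xi$ be the Weyl channel on one cell defined by $U$. For probabilities $u$, $v$ and $w=1-u-v$, let $\Theta_{u,v}$ be the Weyl channel on a *group* of cells that chooses one of three modes for the whole group.

- With probability $u$ it uses the zero subspace.
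- With probability $w$ it uses an independent copy of $V$ in each cell.
- With probability $v$ it uses the whole phase space, that is, it erases the group.

Put $\gamma=3\cdot10^{-4}$ and
$$\varphi_0(u,v)=(u+tw-v)+(1-2t)=1-t+(1-t)u-(1+t)v .$$

**Proposition 1.** *If $q$ is large enough, the following holds for groups of any size. Let $\Omega$ be a tensor product of copies of $\Theta_{u,v}$, acting on $n_1$ cells in total, and of $n_2$ copies of $\Xi$.*

A) *$C_\chi(\Omega)$ is convex in $u$ for fixed $v$, and in $v$ for fixed $u$.*

B) *If $n_1=n_2$, then $C_\chi(\Omega)\ge n_1(\varphi_0(u,v)-2\gamma t)\log d$.*

C) *If $0<w<1$ and $v\le t\min\{w,1-w\}$, then*
$$C_\chi(\Omega)\le\big[n_1(u+tw-v+\gamma t)+n_2(1-2t+\gamma t)\big]\log d .$$

*Proof.* A) Sample all copies of $U$ and $V$ in advance. When $v$ is fixed, condition also on the set of erased groups. When $u$ is fixed, condition on the set of noiseless groups. The claim then follows from (d) and (4).

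B) Put each cell of the first kind in the standard maximally entangled state with a cell of the second kind. If the subspaces $V'$ and $U$ act on such a pair, its output entropy is $\log|V'+U|$. We have $\dim(V+U_i)\le\dim V+b/2+3$. So in (4) each pair contributes at least
$$u(2\log d-\log q)+w\big(\log d-(\tfrac12+\tfrac3b)\log q\big)\ge\big[(2u+w)(1-t)-6t/b\big]\log d,$$
where we used (8). It remains to note that $(2u+w)(1-t)=\varphi_0(u,v)+2tv$ and $6/b<2\gamma$.

C) Fix a pure input state $\psi$. Let $D$ be the random set of qudits in erased groups, and let $N$ be the set of qudits in groups in the second mode. Let $\mathbf U$ and $\mathbf V$ be the sums of the copies of $U$ and $V$ that are applied. By (c) and the definition of $\Delta$,
$$\begin{aligned}\mathbb E\,S(Z_D+\mathbf U+\mathbf V)={}&n_1(v+w)\log d+n_2\log q+\mathbb EH(\psi_D)\\&-\mathbb E\Delta(\mathbf U|Z_D)-\mathbb E\Delta(\mathbf V|Z_D+\mathbf U).\end{aligned}\tag{10}$$
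We bound the last two terms by Lemma 2.

*The term with $\mathbf U$.* By (a) and (b), $\Delta(\mathbf U|Z_D)$ is at most the sum of $\Delta(U|Z_Y)$ over the cells of the second kind. Here $U$ is the subspace of the given cell, and $Y$ consists of $D$ and of all other cells of the second kind whose subspace is nonzero. The set $Y$ is independent of $U$.

Let $i=(l,s)$, and let $P_l$ be the union of the registers $P_{(l,s')}$ over all directions $s'$. We have $U_i+Z_{P_i}=T_i+Z_{P_i}$ and $|U_i|=|T_i|$. Properties (a) and (b) therefore give
$$\Delta(U_i|Z_Y)\le\Delta(T_i|Z_{P_l\cup Y})\le\sum_{x\in l}\Delta\big(s_x\,\big|\,Z_{K_{l\setminus x}\cup P_l\cup Y}\big). \tag{11}$$
The conditioning sets on the right do not depend on $s$.

The groups and cells enter $Y$ independently, each with probability at most $1/b$. So for a fixed point $x$ we can construct disjoint random sets $Y_l$, one for each line $l\ni x$, each distributed as $Y$. The $b$ sets $K_{l\setminus x}\cup P_l\cup Y_l$ are then disjoint.

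Apply Lemma 2 to these sets and to a random direction of the qudit $K_x$, with no auxiliary system and no isotropic subspaces. It shows that the terms of (11) belonging to $x$, averaged over $s$ and $Y$ and summed over $l\ni x$, total at most $\log q+2b\log2$. Summing over $x$ and using $t(q+1)\nu=1/b$, we get
$$\mathbb E\Delta(\mathbf U|Z_D)\le n_2\Big(\frac{\log q}b+2\log2\Big). \tag{12}$$

*The term with $\mathbf V$.* Condition on $N$ and put $L=1/t=nb$. Give each group outside $N$ at most one label from $\{1,\dots,L\}$, each label with probability $v/(1-w)$. This is possible since $v\le t(1-w)$. In each cell of the second kind, label the indices by a uniformly random injection $\mathcal I\to\{1,\dots,L\}$. Make all these choices independently.

For each $r$, the groups and indices with label $r$ have the same joint distribution as the erased groups and the indices chosen by the channel, given $N$. Let $Q_r$ consist of these groups and of the corresponding registers $P_i$. Let $T^{(r)}$ be the sum of the corresponding subspaces $T_i$. The sets $Q_r$ are disjoint. Each $T^{(r)}$ is isotropic, because it has at most one summand in each cell.

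Since $U_i\subseteq Z_{P_i}+T_i$, property (a) allows us to replace $Z_D+\mathbf U$ by $Z_{Q_r}+T^{(r)}$. We average over $r$ and apply Lemma 2, taking for $K$ all the qudits $K_x$ in the cells of the second kind. As $\Gamma(\mathbf V)\le3^{n_1}$, this gives
$$\mathbb E\Delta(\mathbf V|Z_D+\mathbf U)\le t\,\mathbb EH(\psi_N)+n_2t\nu\log q+2n_1\log3. \tag{13}$$

*Conclusion.* Select the groups independently with probability $x$. By (c) and (d), the mean entropy of the selected set is concave in $x$, and it vanishes at $x=0$. Hence $\mathbb EH(\psi_D)\ge(v/w)\,\mathbb EH(\psi_N)$. Since $v\le tw$ and $\mathbb EH(\psi_N)\le wn_1\log d$, it follows that
$$t\,\mathbb EH(\psi_N)-\mathbb EH(\psi_D)\le n_1(tw-v)\log d. \tag{14}$$

Combining (4), (8), (10) and (12)–(14), we obtain
$$\begin{aligned}C_\chi(\Omega)\le{}&n_1\big[(u+tw-v)\log d+2\log3\big]\\&+n_2\big[(1-2t)\log d+(b^{-1}+3t\nu)\log q+2\log2\big].\end{aligned}$$
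We have $t\log d\ge\frac12\log q$ and $2/b<\gamma$. So for large $q$ the remainder in each bracket is at most $\gamma t\log d$. $\square$

## 6. A lower bound for the variation of the classical capacity

**Theorem 1.** *There is an absolute constant $\delta>0$ with the following property. Let the input Hamiltonian satisfy (1) with $1/2-\delta\le\alpha\le1/2$, and let $0<\varepsilon\le\delta$. Then for all sufficiently large $E$ there are channels $\Phi$ and $\Psi$ such that*
$$\beta_E(\Phi,\Psi)\le\varepsilon\qquad\text{and}\qquad C(\Phi,E)-C(\Psi,E)\ge(1+\delta)\,\varepsilon F(E).$$

*Proof.* Fix $q$ as in Proposition 1. Then $d$, $t$ and the integer $R=10^4/t$ are absolute constants.

*The channels.* Define $E_1$, $E_2$ and $k$ by
$$E_1=R^{1/\alpha}E_2,\qquad E_1+RE_2=(R+1)E,\qquad k=\lfloor cE_2^\alpha/\log d\rfloor .$$
Since $\alpha\le1/2$, we have $E\le E_1/R$. So (3) gives
$$F(E)\le(1+o(1))\,R^{1-\alpha}k\log d\qquad(E\to\infty). \tag{15}$$

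Let $\mathcal H_1$ be spanned by the eigenvectors of $H_A$ with numbers in $(d^{Rk},2d^{Rk}]$, and $\mathcal H_2$ by those with numbers in $(d^k,2d^k]$. By (1), the eigenvalues on $\mathcal H_i$ lie in $[E_i/\theta,\theta E_i]$, where $\theta\ge1$ and $\theta\to1$ as $E\to\infty$.

The channel $\Phi_{u,v}$ measures whether the input lies in $\mathcal H_1$, in $\mathcal H_2$ or in the rest of the space, and announces the result. On $\mathcal H_1$, viewed as one group of $Rk$ cells, it applies $\Theta_{u,v}$. On $\mathcal H_2$ it applies $\Xi^{\otimes k}$. In the third case it discards the input.

*Their capacity.* Put
$$\varphi(u,v)=\frac1{k\log d}\,\sup\ \frac1m\,\mathbb E\,C_\chi\big(\Theta_{u,v}^{\otimes m_1}\otimes\Xi^{\otimes km_2}\big).$$
The supremum is over all $m$ and all random pairs $(m_1,m_2)$ such that $m_1+m_2\le m$ and $\mathbb E(m_1E_1+m_2E_2)\le mE$. We claim that
$$\theta^{-1}\varphi(u,v)\,k\log d\ \le\ C(\Phi_{u,v},E)\ \le\ \theta\,\varphi(u,v)\,k\log d+\log3. \tag{16}$$

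For the upper bound, take an admissible ensemble for $m$ uses and condition on the announced measurement results. These carry at most $m\log3$ of information. They define a random pair with $\mathbb E(m_1E_1+m_2E_2)\le\theta mE$. Replacing this pair by $(0,0)$ with probability $1-1/\theta$ makes it admissible.

For the lower bound, make the same replacement in an admissible pair. Then use an optimal ensemble for each value of the pair, with the ground state in the unused positions.

By Proposition 1A, the function $\varphi$ is convex in each variable. On the rectangle
$$0.45\le u\le0.55,\qquad0\le v\le2t/5$$
Proposition 1C applies. Since $\mathbb Em_1\le m/R$ and $m_2\le m$, it gives $\varphi\le\varphi_0+2\gamma t$. The choice $(m_1,m_2)=(1,R)$, $m=R+1$ and Proposition 1B give $\varphi\ge\frac R{R+1}(\varphi_0-2\gamma t)$. Thus on this rectangle
$$|\varphi-\varphi_0|\le10^{-3}\,t. \tag{17}$$

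*The perturbation.* For $0<y\le1/20$ put
$$\Psi=\Phi_{1/2,\ t/3},\qquad\Phi=\Phi_{1/2+y,\ t/3-2ty}.$$
Convexity turns (17) into bounds on small increments. Comparison with the interval $0.45\le u\le0.5$ gives
$$\varphi(\tfrac12+y,\tfrac t3)-\varphi(\tfrac12,\tfrac t3)\ge y\,(1-1.04\,t).$$
Comparison with the interval $t/3\le v\le2t/5$ gives
$$\varphi(\tfrac12+y,\tfrac t3-2ty)-\varphi(\tfrac12+y,\tfrac t3)\ge0.97\cdot2ty .$$
Adding these inequalities and using (16), we obtain for fixed $y$
$$C(\Phi,E)-C(\Psi,E)\ge\big(y(1+0.9\,t)-o(1)\big)\,k\log d. \tag{18}$$

*The distance.* Let $(p_f)$ and $(p'_f)$ be the probabilities of the three modes for $\Phi$ and $\Psi$, and put $h^2=\sum_f(\sqrt{p_f}-\sqrt{p'_f})^2$. Take Stinespring isometries $J_f$ of the modes with mutually orthogonal ranges. We may choose $J_\Phi=\sum_f\sqrt{p_f}J_f$ and $J_\Psi=\sum_f\sqrt{p'_f}J_f$ on $\mathcal H_1$, and $J_\Phi=J_\Psi$ on its orthogonal complement.

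A state of mean energy at most $E$ has weight at most $\theta/R$ on $\mathcal H_1$. So (2) gives $\beta_E(\Phi,\Psi)\le h\sqrt{\theta/R}$. Furthermore,
$$\lim_{y\to0}\frac{h^2}{y^2}=\frac14\Big(2+\frac{(1-2t)^2}{1/2-t/3}+12t\Big)\le1+\frac{3t}2<\Big(1+\frac{3t}4\Big)^2 .$$
Hence there is an absolute constant $y_0\in(0,1/20]$ such that $h<y(1+3t/4)$ for $0<y\le y_0$.

Choose $\delta>0$ so small that
$$\delta\le y_0/\sqrt R,\qquad\delta\le1/(2R+2),\qquad(1+t/8)R^{-\delta}>1+\delta .$$
Given $\varepsilon\le\delta$, set $y=\varepsilon\sqrt R/(1+3t/4)$. Then $\beta_E(\Phi,\Psi)\le\varepsilon$ for large $E$. By (15) and (18),
$$\liminf_{E\to\infty}\frac{C(\Phi,E)-C(\Psi,E)}{\varepsilon F(E)}\ge\frac{1+0.9\,t}{1+0.75\,t}\,R^{\alpha-1/2}\ge(1+t/8)R^{-\delta}>1+\delta.\qquad\square$$

**Corollary 1.** *Let $0<\varepsilon\le\delta$. For all sufficiently large $E$ and all $\ell\ge E/\delta$, the conclusion of Theorem 1 holds for the $\ell$-mode oscillator with Hamiltonian $\sum_{j=1}^{\ell}j\,a_j^*a_j$.*

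*Proof.* For $\ell=\infty$, condition (1) holds with $\alpha=1/2$ and $c=\pi\sqrt{2/3}$, by the Hardy–Ramanujan asymptotics for partitions [17]. For large $E$, the spaces $\mathcal H_1$ and $\mathcal H_2$ are spanned by eigenvectors of energy at most $2(R+1)E\le\ell$. These involve only the first $\ell$ modes. So the proof of Theorem 1 applies to the channels restricted to these modes, and the restriction can only decrease $F(E)$. $\square$

## 7. The exact main term for the Holevo capacity

**Theorem 2.** *Let the input Hamiltonian satisfy (1) with $0<\alpha<1/2$, and let $\eta>0$. For every sufficiently small $\varepsilon>0$, the inequalities*
$$(1-\eta)\,\varepsilon F(E)\le\omega_\chi(E,\varepsilon)\le(1+\eta)\,\varepsilon F(E)$$
*hold for all sufficiently large $E$.*

The proof uses the second moment of a log-likelihood operator. Variance estimates of this kind also underlie the finite-dimensional bounds of [5].

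Let $\xi$ be a unit vector of a finite-dimensional system $BB'$, and let $\sigma$ be an invertible state of $B$. Let $\sigma_i$ and $\tau_l$ be the eigenvalues of $\sigma$ and $\xi_{B'}$. Let $K_0$ be the operator that is diagonal in the product of their eigenbases, with entries $\log\max\{1,\tau_l/\sigma_i\}$. For $s\ge0$ let $A_s$ be its spectral projector for $(s,\infty)$.

**Lemma 4.** A) $H(\xi_B\|\sigma)\le\langle\xi|K_0|\xi\rangle$.

B) *Every unit vector $\zeta$ satisfies $\langle\zeta|K_0|\zeta\rangle\le H(\zeta_B\|\sigma)+\log2$.*

C) *If a vector $\zeta$ satisfies $\zeta_B\le a\sigma$, then $\|A_s\zeta\|^2\le ae^{-s}$.*

*Proof.* A) This follows from $H(\xi_B\|\sigma)=\langle\xi|\log\xi_{B'}-\log\sigma|\xi\rangle$.

B) Assign the coefficient $\zeta_{il}$ to row $i$ if $\tau_l\le\sigma_i$, and to column $l$ otherwise. This writes $\zeta$ as a sum of mutually orthogonal product vectors. Let $\kappa$ be the sum of the projectors onto the nonzero ones, with weights $\sigma_i/2$ and $\tau_l/2$ respectively.

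The operator $\kappa$ is separable and has trace at most $1$, so $\kappa\le\kappa_B\otimes I$. As in [18], operator monotonicity of the logarithm gives
$$H(\zeta_B)\le-\operatorname{Tr}\zeta_B\log\kappa_B\le-\langle\zeta|\log\kappa|\zeta\rangle=\log2-\sum_{i,l}|\zeta_{il}|^2\log\max\{\sigma_i,\tau_l\}.$$
This is equivalent to the claim.

C) Write $\zeta=\sum_l\zeta_l\otimes|l\rangle$. Since $|\zeta_l\rangle\langle\zeta_l|\le a\sigma$, the component of $\zeta_l$ on the eigenvectors with $\sigma_i<e^{-s}\tau_l$ has squared norm at most $ae^{-s}\tau_l$. Now sum over $l$. $\square$

*Proof of Theorem 2.* By [1, Sections 7 and 8], the erasure channels with parameters $1/2$ and $1/2-x$ are at distance at most $x+o(x)$. Their Holevo capacities differ by $xF(E)$. This gives the lower bound.

For the upper bound it suffices to obtain the factor $1+O(\eta)$, with an absolute implied constant, for $\eta<1/4$. Below, $O_\eta(1)$ denotes a quantity bounded in terms of $\eta$ and $H_A$ only.

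Let $\beta_E(\Phi,\Psi)\le\varepsilon$, and let $J_\Phi,J_\Psi$ be optimal in (2). By convexity and lower semicontinuity of the relative entropy, we may compute $C_\chi(\Phi,E)$ using finite ensembles of pure states. Let $\mu=\{p_x,\psi_x\}$ be such an ensemble, with average state $\rho$. We construct an ensemble $\mu'$ with the same average state such that
$$\chi(\Phi(\mu))\le\chi(\Psi(\mu'))+(1+O(\eta))\,\varepsilon F(E)+O_\eta(1). \tag{19}$$
Since $\Phi$ and $\Psi$ can be interchanged and $F(E)\to\infty$, this proves the theorem.

Restrict the isometries to the support of $\rho$. We may assume that the output $B$ and the environment $B'$ are finite-dimensional. Indeed, the isometries can be approximated in norm by isometries with this property. By [1, Proposition 6], the output Holevo quantities then converge uniformly over ensembles supported in the support of $\rho$.

*Auxiliary operators.* As in [1, Lemma 3], number the eigenvectors $|j\rangle$ of $\rho$ so that $h_j=\langle j|H_A|j\rangle$ is nondecreasing. The uniform mixture of the first $j$ of them shows that $\log j\le F(h_j)$. Put
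$$L=(1+2\eta)\sum_j\log j\;|j\rangle\langle j|,\qquad\bar F=(1+4\eta)F(E).$$
By (3) and Minkowski's inequality, for all large $E$ and uniformly in $\rho$,
$$(\operatorname{Tr}\rho L^2)^{1/2}\le(\operatorname{Tr}\rho L^{1/\alpha})^\alpha\le\bar F. \tag{20}$$

Let $\Pi_s$ be the spectral projector of $L$ for $(s,\infty)$. Define the state
$$\sigma=z^{-1}\Big(\Psi(\rho)+\sum_jj^{-1-\eta}(\Phi+\Psi)(|j\rangle\langle j|)\Big),\qquad z=O_\eta(1),$$
and restrict $B$ to its support.

Fix $x$ and write $\psi=\psi_x$, $\xi=J_\Phi\psi$ and $\xi'=J_\Psi\psi$. Let $K_0$ and $A_s$ be built from $\xi$ and $\sigma$. Both channels map $I-\Pi_s$ to an operator not exceeding $ze^{s(1+\eta)/(1+2\eta)}\sigma$. So Lemma 4C gives, for $J=J_\Phi$ and $J=J_\Psi$,
$$\int_0^\infty\|A_sJ(I-\Pi_s)\psi\|\,ds=O_\eta(1). \tag{21}$$

*Truncation.* Put $\lambda=2\varepsilon/\bar F$, $T=\eta/\lambda$ and $K=\min\{K_0,T\}$. By (21),
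$$\langle\xi|K_0-K|\xi\rangle=\int_T^\infty\|A_s\xi\|^2ds\le\langle\psi|(L-T)_+|\psi\rangle+O_\eta(1).$$
By (20), $\operatorname{Tr}\rho(L-T)_+\le\bar F(2\varepsilon/\eta)^{1/\alpha-1}$. This is at most $\eta\varepsilon\bar F$ for small $\varepsilon$, because $\alpha<1/2$. Write $\mathbb E$ for the average over $x$. Lemma 4A now gives
$$\chi(\Phi(\mu))\le\mathbb E\,H(\xi_B\|\sigma)\le\mathbb E\langle\xi|K|\xi\rangle+\eta\varepsilon\bar F+O_\eta(1). \tag{22}$$

*The new ensemble.* Let $g=(I-\lambda\min\{L,T\})^{1/2}$, so that $g^2+\lambda\int_0^T\Pi_s\,ds=I$. Let $\mu'$ be the ensemble of pure states obtained from $\mu$ by the measurement with operators $g$ and $\sqrt\lambda\,\Pi_s$, $0\le s\le T$. It is finite, since $\Pi_s$ takes finitely many values. Its average state is $\rho$, since these operators commute with $\rho$.

We have $H(\Psi(\rho)\|\sigma)\le\log z$ and $K\le K_0$. With $\zeta=J_\Psi g\psi$, Lemma 4B therefore gives
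$$\chi(\Psi(\mu'))\ge\mathbb E\Big[\langle\zeta|K|\zeta\rangle+\lambda\int_0^T\|K^{1/2}J_\Psi\Pi_s\psi\|^2ds\Big]-O_\eta(1).$$
In the integral use $K\ge KA_s$. By (21), we may then replace $J_\Psi\Pi_s\psi$ by $\xi'$ at a cost of $T\cdot O_\eta(1)$. Since $\int_0^TKA_s\,ds=K^2$ and $\lambda T=\eta$, we get
$$\chi(\Psi(\mu'))\ge\mathbb E\big[\langle\zeta|K|\zeta\rangle+\lambda\|K\xi'\|^2\big]-O_\eta(1). \tag{23}$$

*Comparison.* As $0\le K\le TI$,
$$\begin{aligned}\langle\xi|K|\xi\rangle-\langle\zeta|K|\zeta\rangle&\le2\big(\|K\xi'\|+T\|\xi-\xi'\|\big)\|\xi-\zeta\|\\&\le\lambda\|K\xi'\|^2+\frac{1+\eta}\lambda\|\xi-\zeta\|^2+\frac\eta\lambda\|\xi-\xi'\|^2 .\end{aligned}\tag{24}$$
By (2), $\mathbb E\|\xi-\xi'\|^2\le\varepsilon^2$.

Let $\rho_j$ and $g_j$ be the eigenvalues of $\rho$ and $g$ at $|j\rangle$. Using $0\le I-g\le\lambda L/(2-\eta)$ and (20), we find
$$\mathbb E\|\xi-\zeta\|^2=\sum_j\rho_j\Big[(1-g_j)^2+g_j\big\|(J_\Phi-J_\Psi)|j\rangle\big\|^2\Big]\le\frac{\lambda^2\bar F^2}{(2-\eta)^2}+\varepsilon^2=(2+O(\eta))\varepsilon^2 .$$
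So the last two terms in (24) have mean at most $(1+O(\eta))\varepsilon\bar F$. Together with (22) and (23), this proves (19). $\square$

**Remark 1.** The value of $\delta$ given by our proof is extremely small, and we do not determine the optimal constant for the classical capacity. The proof needs inputs of two very different sizes, and it loses the factor $R^{\alpha-1/2}$. It therefore does not decide whether the constant exceeds $1$ for smaller $\alpha$, for a fixed number of modes as $E\to\infty$, or for unconstrained channels of finite input dimension.
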